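\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{babel}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\providecommand{\keywords}[1]{\noindent\textbf{\textit{Keywords---}} #1}

\begin{document}
\title{On the Competitive Ratio of Cyclic Polling Policies: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a polling system with $k$ queues, a common setup time, and processing times that differ by a factor of at most $\gamma$. Xu and Gautam showed that cyclic policies with exhaustive or gated service are $\max\{\frac{k+1}{k}\gamma,k+1\}$-competitive for total completion time, and that this ratio cannot be lowered when $\gamma\leq k$. Their proof is an induction over batches with several cases. We prove the upper bound by summing a single inequality over the jobs. The argument treats all the policies at once and gives the ratio $1+\max\{k,\gamma\}$, which is smaller when $\gamma>k$. We also include the matching instance. Like the original proof, ours limits how long an exhaustive server may postpone a job that arrives while it is waiting. We show that without this limit the worst ratio for $k\geq2$ is exactly $\max\{k+1,2\gamma-1\}$, so the original bound then holds if and only if $\gamma\leq k/2+1$.
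\end{abstract}

\keywords{Polling System, Online Scheduling, Competitive Ratio, Setup Times}

\section{Introduction}

A machine that makes several kinds of products usually loses time whenever it changes from one kind to another. If the orders of each kind are viewed as a queue, the machine is the server of a polling system. A common way to run it is to visit the queues in a fixed cycle and to clear the work found at each. Such rules are well understood when arrivals are stochastic. Xu and Gautam \cite{xu2020} studied them under arbitrary arrivals, and their main theorem bounds the loss against a schedule that knows the future. In this paper we give a short proof of that theorem.

\subsection{Problem Statement}

One server attends $k$ queues. We take $k\geq2$, and comment on $k=1$ at the end of Section \ref{sec:cyclic}. Job $j$ arrives at one of the queues at time $r_{j}\geq0$, and its processing time $p_{j}$ becomes known at that moment. Setting the server up for a queue, whether or not the queue is empty, takes time $\tau$. Neither jobs nor setups can be interrupted. As in \cite[Appendix A]{xu2020}, the server is not set up for any queue at time $0$. The processing times satisfy
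\[
p_{min}\leq p_{j}\leq p_{max}\leq\gamma p_{min}
\]
for a constant $\gamma\geq1$, and the case $p_{min}=p_{max}=0$ is allowed. The goal is to minimize the sum of the completion times. This problem is written $1\mid r_{i},\tau,p_{max}\leq\gamma p_{min}\mid\sum C_{i}$.

\subsection{Preliminaries}

\subsubsection*{Competitive Ratios}

An instance $I$ consists of the setup time and a finite number $n$ of jobs. All policies are deterministic and online, so they know nothing about a job before it arrives. We write $C^{e}(I)$ for the total completion time under policy $e$, and $C^{*}(I)$ for that of an optimal offline schedule. Policy $e$ is \emph{$\rho$-competitive} if $C^{e}(I)\leq\rho\,C^{*}(I)$ for every $I$. The ratio obtained in \cite{xu2020} is
\[
\kappa=\max\Big\{\frac{k+1}{k}\gamma,\;k+1\Big\}.
\]

\subsubsection*{Visits and Stays}

A \emph{visit} to a queue consists of a setup followed by a \emph{stay}, during which the server processes jobs of that queue or waits for more. The setup may be omitted if the server is already set up for that queue. Outside its visits the server is \emph{idle}. Thus waiting within a stay does not count as idling, and work that resumes after an idle period starts a new visit.

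\subsection{Related Work}

The stochastic theory of polling systems and its applications are surveyed in \cite{takagi1988,boon2011}. Worst-case results are fewer. For a single machine with setups, a constant-competitive algorithm for the maximum flow time is given in \cite{divakaran2011}, and total completion time with identical processing times is studied in \cite{zhang2016}.

The result we reprove is Theorem 5 of \cite{xu2020}, and we know of no earlier proof other than the one in Appendix A of that paper. That proof splits the online schedule into busy periods of two types and then into batches. It adds the batches one at a time by induction, and compares the result with a convex combination of the optimum and a truncated optimum. The steps are then adapted to each set of policies.

The ingredients of our proof are familiar. Bounding a completion time by a release term plus a work term, and comparing each term with the optimum, is a standard method \cite{phillips1998,hall1997}. It is also used for a different policy in \cite[Theorem 8]{xu2020}. A lower bound that charges the optimum for its first setup only appears in the proof of \cite[Theorem 2]{schalekamp2012}. The fact that a job is served within one cycle already enters the induction in \cite{xu2020}, and our tight instance is the one given there, with unit jobs. Our observation is that these ingredients suffice when they are applied to single jobs.

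This paper makes two contributions: (1) It proves the theorem of \cite{xu2020} without induction, busy periods, auxiliary benchmarks or cases, and lowers the ratio to $\gamma+1$ when $\gamma>k$. (2) It identifies a limit on postponing jobs that the original proof uses implicitly, and finds the exact worst ratio when this limit is removed. Section \ref{sec:cyclic} contains the first result with its complete proof, Section \ref{sec:postpone} contains the second, and Section \ref{sec:conclusion} concludes.

\section{Scheduling Policies with Cyclic Routing\label{sec:cyclic}}

We first recall the policy sets $\Pi_{1},\dots,\Pi_{4}$ of \cite{xu2020}. In all of them the queues are visited cyclically. Empty queues are skipped in $\Pi_{1}$ and $\Pi_{3}$, and are set up in $\Pi_{2}$ and $\Pi_{4}$. Service is \emph{exhaustive} in $\Pi_{1}$ and $\Pi_{2}$: the server works until the queue is empty. It is \emph{gated} in $\Pi_{3}$ and $\Pi_{4}$: the server works through the jobs that arrived before the stay began. The order within a queue is arbitrary. Once this work is done the server may wait, provided that the stay lasts at most $p_{max}$ per job served.

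Under exhaustive service, jobs that join the queue after the waiting has begun and before the stay ends are served in the same stay. We call them \emph{late}, and we call all other jobs \emph{regular}. Our proof uses only the following properties.
\begin{itemize}
\item[(P1)] The server is idle only when the system is empty. Outside idle periods it goes through the queues in a fixed cyclic order, and it skips only empty queues.
\item[(P2)] A stay serves all unfinished jobs that arrived at its queue before the stay began.
\item[(P3)] A stay that serves $m$ jobs lasts at most $mp_{max}$.
\item[(P4)] The $i^{th}$ job of a stay is completed at most $ip_{max}$ after the stay began.
\end{itemize}

Properties (P1)--(P3) come directly from the definitions. Property (P4) is automatic for regular jobs, since they are served back to back from the start of the stay. It therefore holds for every gated policy and for every exhaustive policy that does not wait. It also holds if late jobs are served as soon as possible, because a server that has finished $i-1$ jobs can wait for another only until $(i-1)p_{max}$ into the stay.

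Thus (P4) only limits the deliberate postponement of late jobs. The wording of \cite{xu2020} lets a late job be processed at any time in the stay, but the proof there relies on (P4), summed over each stay, in its inequalities (A.2) and (A.4). We therefore let $\Pi_{r}$ be the set of policies in $\Pi_{1}\cup\dots\cup\Pi_{4}$ that satisfy (P4). Section \ref{sec:postpone} treats the remaining policies and shows that the bound $\kappa$ can fail for them.

\begin{thm}
\label{thm:main}For the polling system $1\mid r_{i},\tau,p_{max}\leq\gamma p_{min}\mid\sum C_{i}$, every policy $e\in\Pi_{r}$ and every instance $I$ satisfy
\[
C^{e}(I)\;\leq\;\big(1+\max\{k,\gamma\}\big)\,C^{*}(I)\;\leq\;\kappa\,C^{*}(I).
\]
For every $e\in\Pi_{r}$ and $\epsilon>0$, some instance $I$ has $C^{e}(I)/C^{*}(I)>k+1-\epsilon$. In particular, the ratio $\kappa=k+1$ cannot be lowered when $\gamma\leq k$.
\end{thm}

\begin{proof}
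Number the jobs $1,\dots,n$ in the order in which $e$ serves them, and let $C_{j}$ be the completion time of job $j$ under $e$. We claim that
\begin{equation}
C_{j}\;\leq\;r_{j}+k\tau+jp_{max}.\label{eq:job}
\end{equation}
Between $r_{j}$ and $C_{j}$ the server is never idle, so it is always in a setup or in a stay. Consider the setups that end after $r_{j}$ and precede the service of job $j$. By (P2), only the last of them can be for the queue of job $j$. By (P1), they follow the cyclic order without skipping that queue. Hence they are for distinct queues, and they take at most $k\tau$ in total. As for the stays, let job $j$ be the $i^{th}$ job of its own stay. All earlier stays together last at most $(j-i)p_{max}$ by (P3), and its own stay adds at most $ip_{max}$ by (P4). This proves (\ref{eq:job}).

In any schedule, no job is completed before it arrives, and the $j^{th}$ completion requires at least one setup and the processing of $j$ jobs. So
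\begin{equation}
C^{*}(I)\geq\sum_{j=1}^{n}r_{j}\qquad\text{and}\qquad C^{*}(I)\geq\sum_{j=1}^{n}(\tau+jp_{min}).\label{eq:opt}
\end{equation}
Summing (\ref{eq:job}) and using $p_{max}\leq\gamma p_{min}$, we get
\[
C^{e}(I)\;\leq\;\sum_{j=1}^{n}r_{j}+\max\{k,\gamma\}\sum_{j=1}^{n}(\tau+jp_{min})\;\leq\;\big(1+\max\{k,\gamma\}\big)\,C^{*}(I).
\]
Since $\kappa=(1+\frac{1}{k})\max\{k,\gamma\}\geq\max\{k,\gamma\}+1$, the upper bounds follow.

For tightness, take a large integer $N$, let $\tau=N^{2}$, and put one unit job in each queue at time $0$. Label the queues $1,\dots,k$ in the order in which $e$ visits them. By (P1) and (P3), the server leaves queue 1 by time $\tau+\gamma$ if nothing else has arrived. Now release $N$ unit jobs at queue 1 at time $\tau+2\gamma$. Before serving them, the server must set up the non-empty queues $2,\dots,k$ and then queue 1 again. Hence $C^{e}(I)\geq N(k+1)\tau=(k+1)N^{3}$. An offline server can remain at queue 1, finish its $N+1$ jobs by time $\tau+2\gamma+N+1$, and finish the other $k-1$ jobs by time $k\tau+2\gamma+N+k$. Hence $C^{*}(I)\leq N^{3}+O(N^{2})$, and the ratio exceeds $k+1-\epsilon$ for large $N$.
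\end{proof}

Because (\ref{eq:job}) is used only after summation, it is enough that (P4) holds in sum over each stay, which is the form used in \cite{xu2020}. The proof also applies to a server that chooses anew at each visit whether to be exhaustive or gated and whether to skip empty queues.

The upper bound holds with the same proof when $k=1$. Tightness then follows from the conventions of \cite{xu2020}, under which a server in an empty system either performs no setup or keeps repeating setups. For $\tau>1$, a single unit job released at time $\tau+1$ is completed no earlier than $2\tau+1$ online, and at $\tau+2$ offline. The quotient of these two values tends to $2$ as $\tau\rightarrow\infty$.

\section{Scheduling Policies with Unrestricted Postponement\label{sec:postpone}}

We now drop (P4). Let $\bar{\Pi}_{r}$ be the whole of $\Pi_{1}\cup\dots\cup\Pi_{4}$, where a late job may be processed at any time that is consistent with (P3). The next proposition proves the bound $\kappa$ for this larger set whenever it is true. It is not needed for Theorem \ref{thm:main}.

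\begin{prop}
\label{prop:late}Let $k\geq2$. Every policy in $\bar{\Pi}_{r}$ is $\max\{k+1,2\gamma-1\}$-competitive for $1\mid r_{i},\tau,p_{max}\leq\gamma p_{min}\mid\sum C_{i}$, and no smaller ratio holds for the whole set. Consequently, all policies in $\bar{\Pi}_{r}$ are $\kappa$-competitive if and only if $\gamma\leq k/2+1$.
\end{prop}

\begin{proof}
Let $\mu=\max\{k,2\gamma-2\}$. Then $\mu\geq\gamma$, because $k\geq2$ and $\gamma$ is the average of $2$ and $2\gamma-2$. Number the jobs as before, and let $C_{j}^{*}$ be the completion time of job $j$ in an optimal schedule. By (\ref{eq:opt}), the ratio $1+\mu$ follows once we show that
\begin{equation}
\sum_{j}(C_{j}-C_{j}^{*})\;\leq\;\mu\sum_{j}(\tau+jp_{min}).\label{eq:diff}
\end{equation}
The proof of (\ref{eq:job}) used (P4) only for job $j$ itself, so (\ref{eq:job}) still holds for regular jobs. As $C_{j}^{*}\geq r_{j}$, these jobs satisfy (\ref{eq:diff}) term by term.

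Next consider a stay that begins at time $S$ and serves $a$ regular jobs followed by $b\geq1$ late jobs. By (P3), the $i^{th}$ late job is completed by time $S+(a+b)p_{max}-(b-i)p_{min}$. None of these late jobs arrives before $S$, so the $i^{th}$ of them to finish in the optimal schedule does so no earlier than $S+ip_{min}$. The average of $C_{j}-C_{j}^{*}$ over these $b$ jobs is therefore at most
\[
(a+b)p_{max}-bp_{min}\;\leq\;\big(\gamma a+(\gamma-1)b\big)p_{min}\;\leq\;\mu\Big(a+\frac{b}{2}\Big)p_{min}.
\]
Their average index $j$ is at least $a+b/2$. So (\ref{eq:diff}) also holds for the late jobs of each stay, and the upper bound is proved.

The tight instance in Theorem \ref{thm:main} did not use (P4), so it gives the lower bound $k+1$ for every policy in $\bar{\Pi}_{r}$. For the lower bound $2\gamma-1$ we may assume $\gamma>1$. Let $e\in\Pi_{1}$ be a policy that waits as long as it may, and serves late jobs back to back as late as (P3) allows. Fix $\tau$, and put two jobs with processing times $p_{min}=1$ and $p_{max}=\gamma$ in queue 1 at time $0$. The server finishes them at time $\tau+\gamma+1$ and may wait until $\tau+2\gamma$. Release $N$ unit jobs at queue 1 strictly between these two times. The stay now ends at $\tau+(N+2)\gamma$, so the $i^{th}$ new job is completed at $\tau+2\gamma+(\gamma-1)N+i$. Thus $C^{e}(I)=(2\gamma-1)N^{2}/2+O(N)$. Serving the new jobs at once shows that $C^{*}(I)\leq N^{2}/2+O(N)$, and letting $N\rightarrow\infty$ gives the lower bound.

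Finally, if $\gamma\leq k/2+1$, then $\max\{k+1,2\gamma-1\}=k+1\leq\kappa$. Otherwise $2\gamma-1>k+1$, and since $\gamma>2$ we also have $2\gamma-1>\frac{3}{2}\gamma\geq\frac{k+1}{k}\gamma$. In that case $2\gamma-1>\kappa$.
\end{proof}

\section{Concluding Remarks and Future Work\label{sec:conclusion}}

The guarantee for the policies in $\Pi_{r}$ rests on one fact: the $j^{th}$ job to be served spends at most $k\tau+jp_{max}$ in the system. This gives the ratio $1+\max\{k,\gamma\}$, which is exact for each of these policies when $\gamma\leq k$. When $\gamma>k$, the worst ratio over $\Pi_{r}$ lies between $\max\{k+1,\gamma\}$ and $\gamma+1$. The lower bound $\gamma$ comes from the last instance of Section \ref{sec:postpone}, under a policy that completes the $i^{th}$ new job at time $\tau+(i+2)\gamma$, as (P4) permits. We have not determined the exact value in this range. It would also be of interest to find it for the classical exhaustive and gated policies, which never wait.

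\begin{thebibliography}{9}

\bibitem{boon2011}
\textsc{Boon, M. A. A., van der Mei, R. D., and Winands, E. M. M.}
Applications of polling systems.
\emph{Surveys in Operations Research and Management Science 16}, 2 (2011), 67--82.

\bibitem{divakaran2011}
\textsc{Divakaran, S., and Saks, M.}
An online algorithm for a problem in scheduling with set-ups and release times.
\emph{Algorithmica 60}, 2 (2011), 301--315.

\bibitem{hall1997}
\textsc{Hall, L. A., Schulz, A. S., Shmoys, D. B., and Wein, J.}
Scheduling to minimize average completion time: Off-line and on-line approximation algorithms.
\emph{Mathematics of Operations Research 22}, 3 (1997), 513--544.

\bibitem{phillips1998}
\textsc{Phillips, C., Stein, C., and Wein, J.}
Minimizing average completion time in the presence of release dates.
\emph{Mathematical Programming 82} (1998), 199--223.

\bibitem{schalekamp2012}
\textsc{Schalekamp, F., Sitters, R., van der Ster, S., Stougie, L., Verdugo, V., and van Zuylen, A.}
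Split scheduling with uniform setup times.
arXiv:1212.1754 (2012).

\bibitem{takagi1988}
\textsc{Takagi, H.}
Queuing analysis of polling models.
\emph{ACM Computing Surveys 20}, 1 (1988), 5--28.

\bibitem{xu2020}
\textsc{Xu, J., and Gautam, N.}
On competitive analysis for polling systems.
arXiv:2001.02530 (2020).

\bibitem{zhang2016}
\textsc{Zhang, L., and Wirth, A.}
Online machine scheduling with family setups.
\emph{Asia-Pacific Journal of Operational Research 33} (2016).

\end{thebibliography}

\end{document}
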